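# TEMPORAL ACCUMULATION CANNOT REPLACE A SINGLE LAYER: AN EXPONENTIAL DEPTH HIERARCHY FOR SMOOTH STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep state-space models (SSMs) alternate linear accumulation over time with pointwise nonlinearities, and it is natural to ask how far the first can substitute for the second. The known approximation lower bound on Boolean sequences compares constant with logarithmic depth, and it fails once norms may grow linearly with the sequence length $n$. We allow exponentially large norms, and assume instead that activations are smooth and that pre-activations rarely fluctuate by more than a small power of $n$. First, for every $L$ we give an explicit Boolean target whose correlation with every such SSM of depth $L$ is at most $\exp(-n^{\Omega(1)})$ under the uniform distribution. This holds for any hidden dimension, and for recurrent gains and nonlinear widths up to $\exp(n^{\Omega(1)})$. Second, a model of depth $L+1$ in the same class, with width at most $n$ and small polynomial norms, approximates the target with vanishing error. Third, we extend the lower bound to diagonal selective recurrences, counting each selective scan as two nonlinear layers. These results give an exponential average-case separation between every pair of adjacent depths. Removing either assumption would give exponential lower bounds for threshold circuits of every constant depth.

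## 1 INTRODUCTION

A layer of a state-space model filters its input through a linear recurrence and then applies a nonlinearity (Gu et al., 2021; Gu & Dao, 2023). The recurrence can store the whole sequence, add up many weak signals and cancel strong ones. Anonymous (2026) asked whether this temporal accumulation can take the place of nonlinear depth. Building on Ren et al. (2026), they showed that SSMs of constant depth and constant norm budget cannot approximate a tree of parities, whereas SSMs of logarithmic depth can.

That result leaves most of the question open. It does not compare two constant depths. Its norm assumption excludes even a running sum in the upper layers, since such a sum has gain $n$. Moreover, the same paper represents its target at depth two with norm budget $O(n)$. It therefore remained possible that a polynomial amount of recurrent gain always makes up for missing layers.

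We show that, for smooth models with moderate pre-activations, even exponential gain does not make up for one missing layer. We replace the constant norm budget by a condition on what is fed into the nonlinearities: with high probability, each pre-activation stays within $n^c$ of a constant. Weights and hidden states may be exponentially large. The main difficulty is that Fourier degree is then no obstacle, since one sufficiently wide layer in this class approximates our target. We handle this by proving that a smooth neuron can climb only one level of the target's hierarchy, with an error small enough to survive exponential amplification.

Our main results are the following.

**Depth-$L$ Lower Bound:** An explicit tree of square waves with $L+1$ levels has exponentially small correlation with every depth-$L$ model in the class, unless the model's width or norm budget is exponential.

**Depth-$(L+1)$ Upper Bound:** With one more layer, a small $\tanh$ SSM in the same class approximates the target with vanishing error.

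**Input-Dependent Dynamics:** Under analogous scale conditions, the lower bound extends to multiplicative gates and diagonal selective scans. Selectivity of this kind saves at most a constant factor in depth on our targets.

## 2 RELATED WORK

**State-Space Models** Merrill et al. (2024) place common SSMs in $\mathsf{TC}^0$, which gives limitations conditional on complexity conjectures. Zubić et al. (2026) prove tradeoffs among depth, state dimension and precision for function composition. Shakerinava et al. (2026) relate the depth of diagonal SSMs to exact state tracking in solvable groups. Our bound is unconditional, holds on average, and restricts neither state dimension nor precision. The closest work is Anonymous (2026), whose architecture, input distribution and shift-register encoding we use.

**Depth Separation** Exponential separations are known between one and two hidden layers (Eldan & Shamir, 2016), including under product distributions (Zhu & Ren, 2027). They are also known between constant and growing depth (Telgarsky, 2016), including for exact computation on Boolean inputs (Krishnan & Mossel, 2026). Ren et al. (2026) separate constant from logarithmic depth for smooth networks whose spectral norms are a small power of the dimension.

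Safran (2026) proves an exponential hierarchy at all adjacent depths for unrestricted ReLU networks. His input distribution lies at exponential distance from the origin, which avoids the threshold-circuit barrier of Vardi & Shamir (2020). Our result is incomparable: we use the uniform distribution on the cube and restrict the models instead. We know of no earlier exponential hierarchy at all adjacent depths for networks with standard activations under a product distribution. The analogous theorem for AND/OR circuits is due to Håstad et al. (2017).

**Techniques** Our argument combines the discriminator method (Hajnal et al., 1993) with a Lindeberg-type cancellation (Mossel et al., 2010) and the binomial Stein equation (Ehm, 1991). Amplifying hardness through products of low-influence functions resembles Chattopadhyay et al. (2020). Applying Markov's polynomial inequality along the noise semigroup follows Eskenazis & Ivanisvili (2020). Our summation over double covers adapts the generalized Hölder inequality of Finner (1992). Ren et al. (2026) previously approximated smooth networks by low-degree polynomials, under spectral norm bounds.

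## 3 PROBLEM FORMULATION

We first recall the model and then define the targets. The input $X=(x(1),\dots,x(n))$ has the uniform law $\mu_n$ on $\{-1,+1\}^n$.

### 3.1 Deep Nonlinear State-Space Models

An SSM of depth $L$, hidden dimension $m$ and nonlinear width $d$ starts from zero states and computes

$$
\begin{aligned}
h_1(t)&=A_1h_1(t-1)+B_1x(t),\\
h_\ell(t)&=A_\ell h_\ell(t-1)+B_\ell\big(V_\ell\,\sigma_\ell(U_\ell h_{\ell-1}(t)+b_\ell)+c_\ell\big),\qquad 2\le \ell\le L,\\
Y&=C^\top\big(V_g\,\sigma_g(U_gh_L(n)+b_g)+c_g\big).
\end{aligned}\tag{1}
$$

The states lie in $\mathbb R^m$, and the activations act coordinatewise on $\mathbb R^d$. A *pre-activation* is one coordinate of the argument of an activation at one time step, viewed as a function of $X$.

### 3.2 Hierarchical Target Class

Fix an odd integer $w\ge3$ and an integer $1\le p\le\sqrt w$. Set

$$
n=w^{L+1},\qquad \omega=\frac{\sqrt w}{p},\qquad f(s)=\operatorname{sign}\sin\frac{\pi s}{2p}.
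$$

For $0\le\ell\le L+1$, divide $[n]$ into consecutive *level-$\ell$ blocks* of length $w^\ell$. The *children* of a block are the $w$ blocks of the preceding level that it contains. Define

$$
H_{\{t\}}=x(t),\qquad H_J=f\Big(\sum_{I\text{ child of }J}H_I\Big),\qquad F=H_{[n]}.\tag{2}
$$

Each sum is an odd integer, so $H_J\in\{-1,+1\}$. Since $f$ is odd, $\mathbb EH_J=0$. Thus the functions $H_I$ at any one level are independent uniform signs.

**Motivation and structure.** The parameter $\omega$ measures how often the square wave changes sign within one standard deviation of its argument. When $p=1$, each node is a parity up to sign. We use the intermediate range $\sqrt{\log n}\ll\omega\ll\sqrt w$. In this range a node is almost orthogonal to each child, yet it varies slowly enough for one layer of moderately steep units to approximate it.

## 4 DEPTH SEPARATION

We state the assumptions, then the lower and upper bounds, and finally two complementary results.

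### 4.1 Assumptions and Notations

Assumptions A1–A3 are those of Anonymous (2026), but our budget $K\ge1$ may be exponentially large. Let $R\ge2$ be an integer and put $T=\omega^{2L+3}$, where $L$ and $\omega$ are the parameters of the target.

**Assumption A1:** $\|[A_1^{t-1}B_1\ \cdots\ A_1B_1\ B_1]\|_{\rm op}\le K$ for all $t\le n$.

**Assumption A2:** $\sum_{k=0}^{n-1}\|A_\ell^kB_\ell V_\ell\|_{\rm op}\le K$ and $\|U_\ell\|_{\rm op}\le K$ for all $\ell\ge2$.

**Assumption A3:** $\|U_g\|_{\rm op}\le K$ and $\|V_g^\top C\|_2\le K$.

**Assumption A4′:** Every activation satisfies $\sup|\sigma^{(j)}|\le(Rj)^{2j}$ for all $j\ge1$.

This strengthens their assumption of two bounded derivatives. By Cauchy's estimates, it holds with constant $R$ whenever $\sigma'$ is analytic and bounded in a strip around the real axis. Examples are $\tanh$, softplus, GELU, SiLU and cosine.

**Assumption A5:** For every pre-activation $u$ there is a constant $c_u$ such that $\Pr(|u-c_u|>R)\le e^{-T}$.

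This takes the place of their constant norm budget, and it follows from that budget. Indeed, their Equation 20 bounds the sum of squared flip differences of $u$ by a constant. Hence $u$ is sub-Gaussian (Boucheron et al., 2013, Theorem 5.3), and A5 holds with $R=O(\sqrt T)$.

It is useful to forget the time structure. A *smooth network* with $L$ levels, weight $W$ and scale $R$ consists of any finite number of units $\sigma(u)$ satisfying A4′ and A5. Each $u$ is an affine form in the inputs and the units of lower levels. The output is an affine form in the inputs and all units. In every form, the coefficients other than the constant term have $\ell_1$ norm at most $W$.

Unrolling Equation 1 under these assumptions gives a smooth network with $L$ levels and

$$
W\le K^2\sqrt{\max\{n,d\}}.\tag{3}
$$

To see this, bound the Euclidean norm of each row at each lag by A1–A3, convert it to an $\ell_1$ norm, and sum over lags.

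### 4.2 Lower Bound for Depth $L$

**Theorem 1** (Exponential correlation bound). *For every $L\ge1$ there is $c>0$ with the following property. Suppose that*

$$
\omega,R\le n^c,\qquad n,d,K\le e^{c\omega^2}.
$$

*Then every SSM of depth at most $L$ that satisfies A1–A3, A4′ and A5, with any hidden dimension, obeys*

$$
|\mathbb E[FY]|\le e^{-c\omega^2},\qquad\text{and hence}\qquad \mathbb E(F-Y)^2\ge1-2e^{-c\omega^2}.
$$

*The same conclusion holds for every smooth network with $L$ levels, provided that $\omega,R\le n^c$ and $n\le W\le e^{c\omega^2}$.*

The proof is in Appendix A.1. To see the mechanism, let $E_I$ average over the inputs in a block $I$. Taylor's theorem gives

$$
E_I[H_I\sigma(u)]=\sigma'(E_Iu)\,E_I[H_Iu]+O\big(\|\sigma''\|_\infty\operatorname{Var}_Iu\big).
$$

If $u$ is too shallow to correlate with $H_I$, the first term is negligible. The variances sum over all blocks to at most the total influence of $u$, which we show is much smaller than $\sqrt w$. A bounded symmetric function of the children gives each child weight only $O(w^{-1/2})$. We therefore gain a polynomial factor at the next level of the tree. Applying the cancellation to many disjoint groups of children at once makes the gain exponential.

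### 4.3 Upper Bound for Depth $L+1$

**Theorem 2** (One more layer suffices). *Let $0<\varepsilon\le1$ and $P=\lceil(100\omega/\varepsilon)^{4^{L+1}}\rceil$. There is a $\tanh$ SSM of depth $L+1$, with $m=n$ and $d\le Pn/w$, that satisfies A1–A3, A4′ and A5 with $K=R=P$ and has $\mathbb E(F-Y)^2\le\varepsilon$.*

The proof is in Appendix A.2. Combining the two theorems gives the hierarchy.

**Corollary 3** (Exponential depth hierarchy). *For every $L\ge1$ there are $c,\gamma>0$ such that, for every sufficiently large odd $w$, some target of the form (2) has the following properties. Among SSMs satisfying the assumptions with $R=\lfloor n^c\rfloor$:*

1. *some model of depth $L+1$ with $m,d\le n$ and $K\le n^c$ has mean-squared error at most $n^{-\gamma}$;*
2. *every model of depth at most $L$ with $d,K\le\exp(n^\gamma)$ has mean-squared error at least $1-\exp(-n^\gamma)$.*

*Proof.* Take $c$ from Theorem 1. For small $\gamma$, set $\varepsilon=n^{-\gamma}$ and $p=\lceil\sqrt w/n^\gamma\rceil$. Then $n^\gamma/2\le\omega\le n^\gamma$. For large $n$ we have $P\le\min\{w,n^c\}$ and $c\omega^2\ge2n^\gamma$, so both theorems apply. □

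The zero predictor has error $1$, so the shallower models gain almost nothing over it. Taking $\omega\asymp\log n$ and constant $\varepsilon$ gives a second regime. There, polylogarithmic norms suffice at depth $L+1$, while depth $L$ requires width or norms $n^{\Omega(\log n)}$.

**Role of the assumptions.** Without A5, steep $\tanh$ units simulate majority gates with polynomial overhead. Without A4′, pairs of ReLU units do the same, and homogeneity lets them satisfy A5 after rescaling. Either extension of Theorem 1 would give exponential lower bounds for majority circuits of every constant depth. Such bounds are open already at depth three.

### 4.4 Shallow Approximation with Exponential Budgets

The assumptions alone do not put $F$ out of reach of shallow models. Thus Theorem 1 is a bound on size, and it cannot be derived from the Fourier degree that the class permits.

**Proposition 4** (Depth one with a large budget). *For every $L$ there is $B$ such that, for every $0<\varepsilon\le1$, some depth-one cosine SSM has $\mathbb E(F-Y)^2\le\varepsilon$ and satisfies the assumptions with $R\le(2\omega/\varepsilon)^B$ and $d,K\le n^R$.*

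The proof is in Appendix A.3. Fix $\varepsilon<1$, let $\omega$ lie between $\log n$ and a small power of $n$, and take $R=\lfloor n^c\rfloor$. The least budget $\max\{d,K\}$ that achieves error $\varepsilon$ is then $\exp(\omega^{\Theta(1)})$ at depth at most $L$, and polynomial in $n$ at depth $L+1$.

### 4.5 Input-Dependent Dynamics

A *selective network* is a smooth network with two further kinds of unit. A *product* $vv'$ occupies one level. A *scan*

$$
\sum_{\tau=1}^t\exp\Big(-\sum_{\tau<\tau'\le t}\delta_{\tau'}\Big)v_\tau,\qquad t\le n,
$$

occupies two levels. It is the state of the recurrence $h(t)=e^{-\delta_t}h(t-1)+v_t$. The arguments $v,v',v_\tau,\delta_\tau$ are affine forms of weight at most $W$ in the inputs and lower units.

We say that the network has scale $R$ if A4′ holds and the following hold simultaneously with probability at least $1-e^{-T}$:

- every pre-activation is within $R$ of a constant;
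- every $v$, $v'$ and $v_\tau$ has absolute value at most $R$;
- every step size $\delta_\tau$ is within a factor $R$ of a constant $\bar\delta_\tau\ge1/W$.

**Theorem 5** (Selective lower bound). *For every $L$ there is $c>0$ such that, if $\omega,R\le n^c$ and $n\le W\le e^{c\omega^2}$, every selective network with $L$ levels, weight $W$ and scale $R$ has $\mathbb E(F-Y)^2\ge1-e^{-c\omega^2}$.*

The proof is in Appendix A.4. A Mamba mixer occupies a constant number of levels. Under these scale and weight conditions, a stack of such mixers therefore needs $\Omega(L)$ blocks to approximate $F$.

## 5 CONCLUSION

For smooth SSMs whose pre-activations fluctuate by at most a small power of the sequence length, each additional layer can save an exponential amount of width or recurrent gain. The separation holds for an explicit Boolean function under uniform inputs, and no amount of memory removes it. Diagonal selectivity changes the required depth by at most a constant factor.

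The results have limitations. They concern approximation and give no learning algorithm. The exponents deteriorate with $L$, and we have not optimized them. Assumption A5 excludes steep constructions such as the depth-two parity model of Anonymous (2026), and A4′ excludes ReLU. We do not treat non-diagonal input-dependent transitions.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

## A DETAILED PROOFS

### A.1 Proof of Theorem 1

It suffices to prove the statement for smooth networks. The statement for SSMs then follows from Equation 3 after dividing $c$ by three.

**Proof strategy.** Steps 1–3 introduce a regularity property that follows from low Fourier degree and implies low degree after an activation. Steps 4–5 show that if a regular function is uncorrelated with one level of the target, then its activation is uncorrelated with the next. Steps 6–7 apply these facts inductively.

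**Notation.** Throughout, $n\ge9$, $R\le n$, and $\sigma$ satisfies A4′. Function norms are taken under $\mu_n$. We write $u^{>q}$ for the part of the Fourier expansion of $u$ of degree above $q$. For $I\subseteq[n]$, the operator $E_I$ averages over the coordinates in $I$, and $\Delta_I=\mathrm{Id}-E_I$. These are commuting orthogonal projections.

Given a partition of $[n]$ into blocks, $\mathbf I=(I_1,\dots,I_j)$ ranges over ordered tuples of distinct blocks. Define $\Gamma_0(u)=|u|$ and

$$
\Gamma_j(u)=\Big(\sum_{\mathbf I}(\Delta_{I_1}\cdots\Delta_{I_j}u)^2\Big)^{1/2},\qquad
u_{\mathbf I,s}=\prod_{i=1}^j(E_{I_i}+s_i\Delta_{I_i})\,u\quad(s\in[0,1]^j).
$$

The function $u_{\mathbf I,s}$ is multilinear in $s$ and equals $u$ at $s=(1,\dots,1)$. When $s_i=0$, it does not depend on the inputs in $I_i$. For $S\subseteq[j]$, let $\partial_S=\prod_{i\in S}\partial/\partial s_i$. Then $|\partial_Su_{\mathbf I,s}|\le2^{|S|}\|u\|_\infty$.

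We use the chain rule in the following form. An order-$k$ derivative of $\sigma(u_{\mathbf I,s})$ in $s$ is a sum over the at most $k^k$ partitions of the $k$ differentiations. A partition into $r$ parts contributes $\sigma^{(r)}(u_{\mathbf I,s})$ times the product of the corresponding $r$ derivatives of $u_{\mathbf I,s}$.

**Step 1: Pointwise bounds for polynomials.** Let $T_\rho=\prod_I(E_I+\rho\Delta_I)$, with the product taken over all blocks.

**Lemma 6.** *Suppose that $v$ has degree at most $q$, where $q\ge1$ is an integer. Let $G=\{i/(4q^2):0\le i<4q^2\}$. Then, pointwise and for every $j\ge0$,*

$$
\Gamma_j(v)^2\le4\,j!\,(4q^2)^j\max_{\rho\in G}T_\rho(v^2).
$$

*Proof.* Form $y$ from $x$ by independently keeping each block with probability $\rho$ and resampling it otherwise. Let $\xi_I$ indicate that $I$ is kept. Then $T_\rho v(x)=\mathbb Ev(y)$, and

$$
\mathbb E\Big[v(y)\prod_{i=1}^j(\xi_{I_i}-\rho)\Big]=(1-\rho)^j\Delta_{I_1}\cdots\Delta_{I_j}T_\rho v(x).
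$$

For different sets of blocks, the products on the left are orthogonal, and each has squared norm $(\rho(1-\rho))^j$. Bessel's inequality gives

$$
\Gamma_j(T_\rho v)^2\le j!\,(1-\rho)^{-j}T_\rho(v^2)
$$

for $0<\rho<1$, and continuity extends this to $\rho=0$.

At a fixed $x$, the quantity $\Gamma_j(T_\rho v)$ is the norm of a vector-valued polynomial in $\rho$ of degree at most $q$. By Markov's polynomial inequality, the derivative of this polynomial has norm at most $2q^2$ times its maximum norm on $[0,1]$. Every point of $[0,1]$ is within $1/(4q^2)$ of $G$, so that maximum is at most twice the maximum on $G$. Now evaluate at $\rho=1$ and use $(1-\rho)^{-1}\le4q^2$ on $G$. □

**Step 2: Low degree implies regularity.** A *double cover* of $[j]$ is a list of nonempty sets $S_1,\dots,S_r\subseteq[j]$ in which each element occurs exactly twice. Thus $r\le2j$ and $\sum_a|S_a|=2j$.

For $D\ge(6kR)^6$, call $u$ *$(k,D)$-regular* if $|u|\le R$ and

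$$
\mathbb E\sum_{\mathbf I}\prod_{a=1}^r|\partial_{S_a}u_{\mathbf I,s}|\le D^j\tag{4}
$$

for every partition of $[n]$, every $1\le j\le k$, every $s\in[0,1]^j$ and every double cover of $[j]$. The property persists when $k$ decreases or $D$ increases.

**Lemma 7.** *Let $k,q\ge1$ be integers. If $|u|\le R$ and $\|u^{>q}\|_2\le n^{-6k}$, then $u$ is $(k,(6kqR)^6)$-regular.*

*Proof.* We may assume $q\le n$. Fix a partition, and put $e=u^{>q}$, $v=u-e$, $\epsilon=n^{-6k}$ and $Q=5kqR$.

*(a) Bounds outside a rare event.* We have

$$
v^2\le2R^2+2e^2,\qquad \mathbb E\,T_\rho(e^2)\le\epsilon^2,\qquad \mathbb E\,\Gamma_j(e)^2\le n^j\epsilon^2.
$$

Hence, outside an event $\mathcal B$ of probability at most $(4q^2+2n^k)\epsilon^2\le n^{k+3}\epsilon^2$, we have $T_\rho(e^2)\le1$ for all $\rho\in G$ and $\Gamma_j(e)\le1$ for all $j\le k$. Outside $\mathcal B$, Lemma 6 gives

$$
\Gamma_j(u)\le4R(2qk)^j+1\le Q^{j+1}\qquad(0\le j\le k).
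$$

Everywhere, $\Gamma_j(u)\le n^{j/2}2^jR\le n^{k+1}$. Consequently,

$$
E_U\Gamma_j(u)\le Q^{j+1}+n^{k+1}E_U\mathbf 1_{\mathcal B}
$$

for every $U\subseteq[n]$. There are at most $n^{2k}$ unions $U$ of at most $k$ blocks. By Markov's inequality and a union bound, outside an event $\mathcal B'$ of probability at most $n^{4k+4}\epsilon^2$,

$$
E_U\Gamma_j(u)\le2Q^{j+1}\qquad\text{for all such }U\text{ and all }0\le j\le k.\tag{5}
$$

*(b) Rearranging the product.* Fix $j$, $s$ and a double cover. The $a$th factor in Equation 4 is $\prod_iO_{a,i}u$, where $O_{a,i}=\Delta_{I_i}$ if $i\in S_a$, and otherwise

$$
O_{a,i}=s_i\,\mathrm{Id}+(1-s_i)E_{I_i}=\mathrm{Id}-(1-s_i)\Delta_{I_i}.
$$

For each $i$, visit the factors in the order $a=1,2,\dots$. Split each operator of the second kind into $\mathrm{Id}$ and $-(1-s_i)\Delta_{I_i}$. In each resulting term, stop as soon as two copies of $\Delta_{I_i}$, original or new, have been met. This always happens, because there are two original copies. The term is determined by the positions $a_i<a_i'$ of these first two copies.

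The product in Equation 4 is therefore bounded by a sum of at most $(2j)^{2j}$ products $\prod_a|g_a|$, where

$$
g_a=\Big(\prod_{i\in C_a}O_{a,i}\Big)\Big(\prod_{i\in B_a}\Delta_{I_i}\Big)u,\qquad
B_a=\{i:a\in\{a_i,a_i'\}\},\qquad C_a=\{i:a_i'<a\}.
$$

For an upper bound we may sum over all tuples of blocks, distinct or not, setting $g_a=0$ when the blocks indexed by $B_a$ are not distinct.

The operator $\prod_{i\in C_a}O_{a,i}$ is a linear combination of operators $E_U$, with coefficients of total absolute value at most $2^{|S_a|}$. Fix $x\notin\mathcal B'$. For every choice of $(I_i)_{i\in C_a}$, Minkowski's inequality and Equation 5 give

$$
\Big(\sum_{(I_i)_{i\in B_a}}g_a^2\Big)^{1/2}\le\gamma_a:=2^{|S_a|+1}Q^{|B_a|+1}.\tag{6}
$$

*(c) Summing over blocks.* After $a$ factors, call the summation variable $I_i$ *closed* if $a_i'\le a$, and *open* if $a_i\le a<a_i'$. The product $G_a=g_1\cdots g_a$ depends only on the closed and open variables. Put

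$$
N_a=\sum_{\text{closed}}\Big(\sum_{\text{open}}G_a^2\Big)^{1/2},\qquad N_0=1.
$$

The factor $g_a$ depends on the previously closed variables $\mathbf c$, the variables $\mathbf d$ that it closes, and the variables $\mathbf e$ that it opens. It does not depend on the remaining open variables $\mathbf o$. Cauchy–Schwarz in $\mathbf d$ and Equation 6 give

$$
N_a=\sum_{\mathbf c,\mathbf d}\Big(\sum_{\mathbf e}g_a^2\Big)^{1/2}\Big(\sum_{\mathbf o}G_{a-1}^2\Big)^{1/2}\le\gamma_aN_{a-1}.
$$

All variables are closed at the end. Since $\sum_a|S_a|=\sum_a|B_a|=2j$ and $r\le2j$, we obtain

$$
\sum_{\mathbf I}\prod_a|g_a|\le N_r\le\prod_a\gamma_a\le(2Q)^{4j}.
$$

Outside $\mathcal B'$, the sum in Equation 4 is thus at most $(2j)^{2j}(2Q)^{4j}\le(40000\,k^6q^4R^4)^j$. Everywhere, it is at most $n^j4^jR^{2j}\le n^{4k}$. The event $\mathcal B'$ therefore contributes at most $n^{8k+4}\epsilon^2\le1$ to the expectation. As $6^6>40001$, Equation 4 follows. □

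**Step 3: Regularity implies low degree after activation.**

**Lemma 8.** *If $u$ is $(k,D)$-regular, then $\|\sigma(u)^{>D^2}\|_2\le e^{-k}$.*

*Proof.* Use the partition into singletons and tuples of length $k$. The integral of $\partial_{[k]}\sigma(u_{\mathbf I,s})$ over $[0,1]^k$ equals $\sigma(u)$ plus signed terms in which some $s_i$ is zero. The projection $\Delta_{I_1}\cdots\Delta_{I_k}$ annihilates those terms. Hence

$$
\mathbb E\,\Gamma_k(\sigma(u))^2\le\int_{[0,1]^k}\mathbb E\sum_{\mathbf I}\big(\partial_{[k]}\sigma(u_{\mathbf I,s})\big)^2ds\le k^{2k}(Rk)^{4k}D^k.
$$

For the last inequality, expand both factors of the square by the chain rule, and observe that two partitions of $[k]$ together form a double cover.

The left side equals

$$
\sum_{S\subseteq[n]}|S|(|S|-1)\cdots(|S|-k+1)\,\widehat{\sigma(u)}(S)^2,
$$

which is at least $(D^2/2)^k\|\sigma(u)^{>D^2}\|_2^2$. The squared tail is therefore at most $(2R^4k^6/D)^k\le e^{-2k}$. □

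**Step 4: Cancellation in many blocks at once.** Use the partition into level-$\ell$ blocks. For a tuple $\mathbf I$, write $E_{\mathbf I}=\prod_iE_{I_i}$ and $H_{\mathbf I}=\prod_iH_{I_i}$.

**Lemma 9.** *Suppose that $u$ is $(k,D)$-regular, that $D\le n$, and that*

$$
\|E_I[H_Iu]\|_1\le n^{-3k}\qquad\text{for every level-}\ell\text{ block }I.\tag{7}
$$

*Then, for tuples of any fixed length $1\le j\le k$,*

$$
\sum_{\mathbf I}\big\|E_{\mathbf I}[H_{\mathbf I}\sigma(u)]\big\|_1\le2D^{2j}.
$$

*Proof.* Let $\Psi(s)=E_{\mathbf I}[H_{\mathbf I}\sigma(u_{\mathbf I,s})]$. For a function $g$ of one variable, Taylor's formula reads $g(1)=\mathsf Tg+\mathsf Rg$, where

$$
\mathsf Tg=g(0)+g'(0),\qquad \mathsf Rg=\int_0^1(1-t)g''(t)\,dt.
$$

Applying it to each variable in turn gives

$$
\Psi(1,\dots,1)=\mathsf R_1\cdots\mathsf R_j\Psi+\sum_{i=1}^j\mathsf R_1\cdots\mathsf R_{i-1}\mathsf T_i\Psi\big|_{s_{i+1}=\dots=s_j=1}.\tag{8}
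$$

The first term differentiates twice in every variable. Since $u_{\mathbf I,s}$ is multilinear, every nonzero term of the chain rule corresponds to a double cover. By regularity, the $L^1$ norms of the first terms sum over $\mathbf I$ to at most

$$
(2j)^{2j}(2jR)^{4j}D^j\le D^{2j}.
$$

Now consider the $i$th summand in Equation 8. Since $E_{I_i}H_{I_i}=0$, the function $\Psi$ vanishes identically on $s_i=0$. Only the derivative in $\mathsf T_i$ contributes.

In each term of the chain rule for $\partial_1^2\cdots\partial_{i-1}^2\partial_i\,\sigma(u_{\mathbf I,s})$, exactly one factor $\partial_Su_{\mathbf I,s}$ has $i\in S$. At $s_i=0$, this is the only factor that depends on the inputs in $I_i$. It has the form $O\Delta_{I_i}u$, where $O$ acts on the other blocks and has $L^1$ operator norm at most $2^{|S|}$. Moreover,

$$
E_{I_i}[H_{I_i}\,O\Delta_{I_i}u]=O\,E_{I_i}[H_{I_i}u].
$$

Every other factor $\partial_{S'}u_{\mathbf I,s}$ is bounded by $2^{|S'|}R$. By Equation 7, the $i$th summand has $L^1$ norm at most

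$$
(2j)^{2j}(2jR)^{4j}(2R)^{2j}n^{-3k}\le D^jn^{-3k}.
$$

Summing over $i$ and $\mathbf I$ gives at most $jn^jD^jn^{-3k}\le1$. □

**Step 5: Climbing one level of the tree.** We first record the solution of the binomial Stein equation.

**Lemma 10.** *Let $\phi:\{-1,+1\}^\nu\to\mathbb C$ be symmetric, with $|\phi|\le1$. Then*

$$
\phi(y)=\mathbb E\phi+\sum_{i=1}^\nu y_i\tau_i(y),
$$

*where $\tau_i$ does not depend on $y_i$ and $|\tau_i|\le8/\sqrt\nu$.*

*Proof.* Let $N$ count the positive coordinates, let $\pi_a=\Pr(N=a)$, and write $\phi-\mathbb E\phi=\bar\phi(N)$. For $0\le a<\nu$, define $\tau(a)$ by

$$
(\nu-a)\pi_a\tau(a)=-\sum_{b\le a}\pi_b\bar\phi(b)=\sum_{b>a}\pi_b\bar\phi(b).
$$

Let $\tau_i$ be $\tau$ evaluated at the number of positive coordinates other than $i$. The identity $(\nu-a)\pi_a=(a+1)\pi_{a+1}$ gives

$$
\sum_iy_i\tau_i=N\tau(N-1)-(\nu-N)\tau(N)=\bar\phi(N).
$$

For $a\le(\nu-1)/2$, we have $|\tau(a)|\le(4/\nu)\Pr(N\le a)/\pi_a$. By log-concavity, the ratio $\Pr(N\le a)/\pi_a$ increases with $a$, so it is at most $1/\pi_{\lfloor\nu/2\rfloor}\le2\sqrt\nu$. For larger $a$, apply the same argument to the sum over $b>a$. □

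We also need the Fourier expansion of the square wave. Since $f(s+2p)=-f(s)$, on the integers we have

$$
f(s)=\sum_{\theta\in\Theta}\alpha_\theta e^{\mathrm i\theta s},\qquad
\Theta=\Big\{\frac{\pi a}{2p}:0<a<4p,\ a\text{ odd}\Big\}.\tag{9}
$$

Here $|\Theta|=2p$, $|\alpha_\theta|\le1$, and $|\cos\theta|\le\cos(\pi/(2p))\le e^{-1/p^2}$.

**Lemma 11.** *In addition to the hypotheses of Lemma 9, suppose that $\sigma(0)=0$, $k\le w$ and $2k\log n\le\omega^2$. Then every level-$(\ell+1)$ block $J$ satisfies*

$$
\|E_J[H_J\sigma(u)]\|_1\le4pR^3\Big(\frac1n+12D^2\sqrt{k/w}\Big)^k.
$$

*Proof.* Split the children of $J$ into $k$ groups, each of size at least $w/(2k)$. Fix $\theta\in\Theta$. The function $\exp(\mathrm i\theta\sum_IH_I)$ is a product $\phi_1\cdots\phi_k$ with one factor for each group, and

$$
|\mathbb E\phi_g|\le e^{-\omega^2/(2k)}\le1/n.
$$

By Lemma 10,

$$
\phi_g=\mathbb E\phi_g+\sum_{I\text{ in group }g}H_I\tau_I,\qquad |\tau_I|\le\tau_*:=12\sqrt{k/w},
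$$

where $\tau_I$ depends only on the other blocks of the same group.

Expand the product over groups. Suppose that a fixed set of $j\ge1$ groups contributes its sums, and that the other groups contribute their means. For each resulting tuple $\mathbf I$, the multiplier $\prod_i\tau_{I_i}$ does not depend on any block of $\mathbf I$, so it factors out of $E_{\mathbf I}$. Since $E_J=E_JE_{\mathbf I}$, Lemma 9 bounds the contribution to $\|E_J[\phi_1\cdots\phi_k\sigma(u)]\|_1$ by

$$
2n^{-(k-j)}(\tau_*D^2)^j.
$$

For $j=0$, the contribution is at most $R^3n^{-k}$, because $|\sigma(u)|\le R^3$. Sum over the sets of groups by the binomial theorem, and then over $\theta$. □

**Step 6: Every clipped pre-activation is regular.** Consider a smooth network as in Theorem 1. Its hypotheses imply $\omega^2\ge(\log n)/c$ and $n\ge\omega$. By decreasing $c$, we may therefore assume that $\omega$ and $n$ exceed any given constant depending on $L$.

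Replace each activation by $\sigma(\cdot+c_u)-\sigma(c_u)$ and adjust the constant terms. We may then assume $c_u=0$ and $\sigma(0)=0$. For convenience, add a level-one identity unit for each input.

The oscillation of a pre-activation is at most $2(WR^2)^L$, and by A5 it takes some value in $[-R,R]$. Hence $|u|\le W_*:=3(WR^2)^L$. Put $\Lambda=\lceil\omega^2\rceil$, and take $c$ small enough that

$$
3WR^2W_*\le e^{\Lambda/2},\qquad n^6\le e^{\Lambda/2},\qquad T\ge2\Lambda^{L+1}.
$$

Let $\bar u$ be $u$ clipped to $[-R,R]$. Then A5 and A4′ give

$$
\|u-\bar u\|_2\le\zeta:=W_*e^{-\Lambda^{L+1}},\qquad
\|\sigma(u)-\sigma(\bar u)\|_2\le R^2\zeta\le e^{-\Lambda}.\tag{10}
$$

Define

$$
k_\ell=\Lambda^{L+1-\ell},\qquad q_1=1,\qquad D_\ell=(6k_\ell q_\ell R)^6,\qquad q_{\ell+1}=D_\ell^2.
$$

We claim that $\bar u$ is $(k_\ell,D_\ell)$-regular for every level-$\ell$ pre-activation $u$. Assume this at all lower levels. By Lemma 8 and Equation 10, every lower unit $z$ satisfies

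$$
\|z^{>q_\ell}\|_2\le e^{-k_{\ell-1}}+R^2\zeta.
$$

The inputs have no tail above $q_\ell$. Therefore

$$
\|\bar u^{>q_\ell}\|_2\le\zeta+W(e^{-k_{\ell-1}}+R^2\zeta)\le3WR^2W_*e^{-\Lambda k_\ell}\le e^{-\Lambda k_\ell/2}\le n^{-6k_\ell}.
$$

Lemma 7 proves the claim.

Thus every $\bar u$ is $(\Lambda,D)$-regular with $D=D_L\le(R\Lambda)^{B_1}$, where $B_1$ depends only on $L$. Recall that $R,\omega\le n^c$, $p\le\sqrt w$ and $w=n^{1/(L+1)}$. For small $c$ we therefore have

$$
D\le n,\qquad \Lambda\le w,\qquad 4pR^3\le n,\qquad \frac1n+12D^2\sqrt{\Lambda/w}\le w^{-1/4}.\tag{11}
$$

**Step 7: Induction on the level.** Let $\kappa_\ell$ be the largest value of $\|E_J[H_Jz]\|_1$, where $J$ is a level-$(\ell+1)$ block and $z$ is an input or a unit of level at most $\ell$. We show that

$$
\kappa_\ell\le e^{-a_\ell\omega^2},\qquad a_\ell=\tfrac14\big(100(L+1)\big)^{-\ell},\qquad0\le\ell\le L.\tag{12}
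$$

Take $c$ much smaller than $a_L$.

For $\ell=0$, an input outside $J$ contributes zero. For an input inside $J$, Equation 9 gives the bound $2p\,e^{-(w-1)/p^2}\le ne^{-\omega^2/2}\le e^{-\omega^2/4}$.

Now let $\ell\ge1$, and let $\sigma(u)$ be a unit of level at most $\ell$. The inputs are included through the identity units. Constant terms have zero correlation with $H_I$, so every level-$\ell$ block $I$ satisfies

$$
\|E_I[H_I\bar u]\|_1\le W\kappa_{\ell-1}+\zeta\le e^{-a_{\ell-1}\omega^2/2}.
$$

Choose

$$
k=\Big\lfloor\frac{a_{\ell-1}\omega^2}{6\log n}\Big\rfloor\ge\frac{a_{\ell-1}\omega^2}{12\log n}.
$$

The inequality holds because $\log n\le c\omega^2$. We have $1\le k\le\Lambda$ and $2k\log n\le\omega^2$, and Equation 7 holds for $\bar u$. Lemma 11, with Equations 10 and 11, now gives

$$
\kappa_\ell\le nw^{-k/4}+e^{-\Lambda}\le\exp\Big(c\omega^2-\frac{a_{\ell-1}\omega^2}{48(L+1)}\Big)+e^{-\omega^2}\le e^{-a_\ell\omega^2}.
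$$

This proves Equation 12. The only block of level $L+1$ is $[n]$, so

$$
|\mathbb E[FY]|\le W\kappa_L\le e^{-c\omega^2}.
$$

Finally, $\mathbb E(F-Y)^2\ge1-2\mathbb E[FY]$. □

### A.2 Proof of Theorem 2

**Step 1: A smooth square wave.** Put $\lambda=2/\omega$, and for $1\le\ell\le L+1$ set

$$
\eta_\ell=\Big(\frac{\varepsilon}{100\omega}\Big)^{4^{L+1-\ell}}.
$$

Let $N=\lceil\omega/\eta_1\rceil$ and $\beta=\eta_1^{-2}$. Define

$$
\tilde f(g)=\sum_{j=-N}^N(-1)^j\tanh\big(\beta(g-j\lambda)\big).
$$

This function is odd. It is an alternating sum of an odd number of monotonically ordered terms in $[-1,1]$, so $|\tilde f|\le1$.

If $\tanh$ is replaced by $\operatorname{sign}$, the sum equals $f(\sqrt w\,g)$ for $|g|\le N\lambda$ and $g\notin\lambda\mathbb Z$. When $g$ is also at distance at least $\eta_1$ from $\lambda\mathbb Z$, it follows that

$$
|\tilde f(g)-f(\sqrt w\,g)|\le2(2N+1)e^{-2\beta\eta_1}\le\eta_1.\tag{13}
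$$

Define $\tilde H_{\{t\}}=x(t)$ and $\tilde H_J=\tilde f(w^{-1/2}\sum_I\tilde H_I)$, where $I$ ranges over the children of $J$. Each $\tilde H_J$ is an odd function of the inputs in $J$.

**Step 2: Error propagation.** Let $e_\ell=\mathbb E(\tilde H_J-H_J)^2$ for a level-$\ell$ block $J$, so that $e_0=0$. We prove by induction that $e_\ell\le100\omega\eta_\ell$ for $\ell\ge1$.

Put $g=w^{-1/2}\sum_IH_I$ and $\tilde g=w^{-1/2}\sum_I\tilde H_I$. The errors of the children are independent and centered, so $\mathbb E(\tilde g-g)^2=e_{\ell-1}$. Chebyshev's inequality gives

$$
\Pr(|\tilde g-g|>\eta_\ell)\le100\omega\eta_\ell^2\le\eta_\ell,\qquad \Pr(|g|>N\lambda)\le\eta_\ell.
$$

By unimodality of the binomial distribution, the odd integer $\sqrt w\,g$ lies in any given residue class modulo $2p$ with probability at most $1/p+2/\sqrt w\le3/p$. At most $4\eta_\ell\sqrt w$ odd classes lie within $2\eta_\ell\sqrt w$ of zero. Hence

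$$
\Pr\big(\operatorname{dist}(g,\lambda\mathbb Z)\le2\eta_\ell\big)\le12\omega\eta_\ell.
$$

Outside these three events, $g$ and $\tilde g$ lie in the same interval between points of $\lambda\mathbb Z$, and Equation 13 applies to $\tilde g$. Therefore

$$
e_\ell\le4(2+12\omega)\eta_\ell+\eta_1^2\le100\omega\eta_\ell.
$$

In particular, $e_{L+1}\le\varepsilon$.

**Step 3: Realization and verification of the assumptions.** Let the first layer be a shift register of length $n$, so that $h_1(n)=X$ and A1 holds with constant one. In the higher layers take $A_\ell=0$ and $B_\ell=\mathrm{Id}$. Use the $L$ inter-layer maps and the readout to compute the successive levels of $\tilde H$, padding with zeros.

Each block uses $2N+1$ units, so $d\le(2N+1)n/w$. The blocks at one level are disjoint. Each input matrix therefore has operator norm $\beta\sqrt{2N+1}$, and each output matrix has operator norm $\sqrt{2N+1}$. The vector $C$ selects the root.

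At every time, including times when the register still contains zeros, each nonconstant pre-activation is a constant plus $\beta w^{-1/2}$ times a sum of $w$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives A5 whenever $R\ge\beta\sqrt{2T+2}$.

The quantities $2N+1$, $\beta\sqrt{2N+1}$ and $\beta\sqrt{2T+2}$ are all at most $P$. Finally, $|\tanh'z|\le2$ for $|\operatorname{Im}z|\le\pi/4$, which gives A4′ for every $R\ge2$. □

### A.3 Proof of Proposition 4

Let $\tilde Y$ be the output constructed in Theorem 2 at accuracy $\varepsilon/4$, so that $|\tilde Y|\le1$. Anonymous (2026, Equation 24) proves that every SSM satisfying A1–A3 and $|\sigma'|,|\sigma''|\le1$ has

$$
\sum_S|S|\,\widehat Y(S)^2\le R_0^2/4,
$$

where $R_0$ is a polynomial in $K$ determined by the depth. Apply this to $\tilde Y$, and truncate its Fourier expansion at degree $q=\lceil R_0^2/\varepsilon\rceil$. The discarded part has squared norm at most $\varepsilon/4$. The truncation therefore approximates $F$ with mean-squared error at most $\varepsilon$.

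Store the input in a shift register, and use one readout unit for each set $S$ with $|S|\le q$:

$$
\prod_{t\in S}x(t)=\cos\Big(\frac\pi2\sum_{t\in S}(1-x(t))\Big).
$$

Every pre-activation stays within $\pi q/2$ of its mean, so A4′ and A5 hold with $R=2q$. We have $d\le(n+1)^q$, $\|U_g\|_{\rm op}\le(\pi/2)\sqrt{qd}$ and $\|V_g^\top C\|_2\le1$. All three are at most $n^R$, and $R$ is polynomial in $\omega/\varepsilon$. □

### A.4 Proof of Theorem 5

Let $\mathcal G$ be the event on which the scale conditions hold. We construct a smooth network that agrees with the selective network on $\mathcal G$.

**Step 1: Two auxiliary activations.** There is a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$, equals one on $[1,\infty)$, and satisfies $|\chi^{(j)}|\le(3j)^{2j}$ for $j\ge1$. One can take a shifted distribution function of a sum of independent uniform variables on the intervals $[0,1/(4i^2)]$, $i\ge1$ (Hörmander, 1983, Theorem 1.3.5).

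For $\kappa>0$, define

$$
\psi(z)=z^2\chi\Big(2-\frac z{2R}\Big)\chi\Big(2+\frac z{2R}\Big),\qquad
\varphi_\kappa(z)=e^{-\kappa z}\chi(Rz).
$$

We have $\kappa^ie^{-\kappa/(2R)}\le(2Ri)^i$ for $i\ge1$. By the Leibniz rule, both functions satisfy A4′ with $R$ replaced by $C_0R$, where $C_0\ge2$ is an absolute constant.

**Step 2: Replacing products and scans.** Replace each product $vv'$ by

$$
\tfrac14\big(\psi(v+v')-\psi(v-v')\big).
$$

This uses one level and is exact on $\mathcal G$.

For each nonempty sum $\sum_{\tau'}\delta_{\tau'}$ in a scan, put $\kappa=\sum_{\tau'}\bar\delta_{\tau'}$ and $Z=\kappa^{-1}\sum_{\tau'}\delta_{\tau'}$. On $\mathcal G$ we have $1/R\le Z\le R$, so the corresponding decay factor equals $\varphi_\kappa(Z)$. A second level multiplies this factor by $v_\tau$ as above. The sum over $\tau$ is absorbed into later affine forms.

Each original affine form now has weight at most $nW$. Since $\kappa\ge1/W$ and $n\le W$, the result is a smooth network with $L$ levels, weight at most $W^4$ and scale $\lceil C_0R\rceil$. By induction on the level, its output $Y'$ equals $Y$ on $\mathcal G$.

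**Step 3: The error bound.** Let $c'$ be a sufficiently small constant for which Theorem 1 holds, and set $c=c'/4$. Then $|\mathbb E[FY']|\le e^{-c'\omega^2}$. As in Step 6 of Appendix A.1, the oscillation of $Y'$ is at most $e^{\omega^2}$.

If $|Y'|\ge2$ everywhere, then $\mathbb E(F-Y)^2\ge\Pr(\mathcal G)$, which suffices. Otherwise $\|Y'\|_\infty\le2+e^{\omega^2}$, and

$$
\begin{aligned}
\mathbb E(F-Y)^2&\ge\Pr(\mathcal G)-2\mathbb E[FY'\mathbf 1_{\mathcal G}]\\
&\ge1-2e^{-c'\omega^2}-(5+2e^{\omega^2})e^{-T}\ \ge\ 1-e^{-c\omega^2}.
\end{aligned}
$$

This proves the theorem. □
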